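# Tail Analysis in Any Dimension: Optimal Worst-case Bounds from a Gittins Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape constraints give bounds on tail risk without a parametric model, but these bounds are often far above the truth. We determine, up to an absolute constant, how much of this conservativeness is unavoidable for convex tails and for their multivariate extension, subharmonic tails. For any bounded non-negative target, we rank the observations by the Gittins index of the target under Brownian motion and read a confidence bound off the ranked values. The bound is valid at every sample size. At the 95% level, and at every distribution in the class, its mean is at most 2.32 times that of any other valid bound. This constant does not depend on the sample size, the dimension, the tail region or the target. We show that no such guarantee is possible under orthounimodality. For a joint exceedance of $d$ variables beyond the data, the optimal bound has order $d2^{-d}/n$.

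## 1. Introduction

Risk assessment often concerns events that have not occurred in the available data. Lam and Mottet (2017) proposed to bound such quantities by maximizing over all convex tail densities that agree with estimates made at a threshold. This avoids choosing a parametric family. It also leaves two difficulties, which the following examples illustrate.

**Example 1** (from Lam and Mottet 2017). For samples of size 200 from a lognormal law, the worst-case 95% bound on $P(9<X<10)$ averages $2.31\times10^{-3}$. The true value is $3.49\times10^{-6}$. Could a better method, assuming only convexity, close this gap?

**Example 2.** A system fails when all $d$ of its loads exceed a level $t$. In $n$ observations, no load has exceeded $t$. Without assumptions, the 95% bound on the failure probability is about $3/n$. Can a qualitative shape assumption justify a much smaller number?

Reducing conservativeness and treating multivariate tails are the two problems posed at the end of that paper. We address both with one theorem, and return to the examples in Section 6.

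## 2. Our Approach and Main Contributions

We assume that the density is *subharmonic* in the tail region, meaning that its value at a point never exceeds its average over a ball around that point within the region. In one dimension this is convexity. Our results are as follows.

1. We solve a worst-case tail problem exactly, in every dimension and for every bounded non-negative target (Theorem 1). One family of dual solutions, given by the level sets of a Gittins index, serves all distributions at once.
2. We construct a finite-sample confidence bound that is optimal at each individual distribution, up to a factor depending only on the confidence level (Theorem 2). The comparison includes competitors designed with knowledge of that distribution. No density estimate or bandwidth is needed.
3. We show that this property depends on the shape constraint. Under orthounimodality, every procedure loses a factor of order $n^{1/4}$ on some instance (Proposition 1).

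We compare the *sizes* of upper bounds. This is the relevant criterion when the target region contains few observations. When it contains many, ordinary sample-mean bounds are already accurate.

## 3. Related Work

### 3.1 Worst-case Bounds for Tails

Mottet and Lam (2017) and Bai, Lam and Zhang (2023) extend the convex-tail formulation to further shape and moment constraints. The latter quantify the gap between the bound and the truth when the density is known up to the threshold. Lam, Liu and Zhang (2021) treat multivariate tails through orthounimodality and obtain a finite-dimensional reduction for $d=2$. Engelke and Ivanovs (2017) and Blanchet, He and Murthy (2020) use divergence neighborhoods of extreme value models. We know of no earlier result comparing a shape-constrained tail bound with all valid procedures at each distribution.

### 3.2 Related Literature on our Methodology

The closest statistical work is Cai, Low and Xia (2013), from which we take the idea of a benchmark at each individual function. They construct near-optimal intervals for a point value of a univariate monotone or convex regression function under Gaussian noise. Their criterion, interval length, is finer than ours, while we allow arbitrary targets and dimensions. Hengartner and Stark (1995) and Dümbgen (2003) give shape-constrained confidence bands. Lower bounds by contamination go back to Bahadur and Savage (1956) and Donoho (1988).

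Our analytic tools are classical. The index is due to Gittins (1979), and to Karatzas (1984) for diffusions. Its level sets are the saturated sets of partial balayage, or of the divisible sandpile (Sakai 1982, Gustafsson and Sakai 1994, Levine and Peres 2010). Lemmas 1 and 2 are versions of standard facts in that theory. The use of occupation measures follows Rost (1971). The planar case of Proposition 2 reflects the critical right angle in Hele-Shaw flow (King, Lacey and Vázquez 1995). Lemma 4 is a linear-boundary inequality of the kind surveyed by Shorack and Wellner (1986). Our contribution is to show that these objects solve the tail inference problem.

## 4. Abstract Formulation and Results

### 4.1 Formulation

Fix an open set $D\subsetneq\mathbb R^d$, the *tail region*, and let $\delta(x)=\operatorname{dist}(x,D^c)$. Let $\mathcal C$ be the cone of finite Borel measures $Q$ on $\mathbb R^d$ whose restriction to $D$ has a density $f$ with $\Delta f\ge0$ in the sense of distributions. Then $\rho_Q:=\Delta f$ is a Radon measure on $D$. Nothing is assumed outside $D$.

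Write $|Q|$ for the total mass and $\mathcal P$ for the probability measures in $\mathcal C$. For $D=(a,\infty)\subset\mathbb R$, these are the laws with a convex density beyond $a$.

Literal convexity is too strong when $d\ge2$. A non-negative integrable convex function on a line is zero, so a density that is convex outside a ball vanishes there. Subharmonicity is the weakest isotropic substitute. Indeed, suppose a closed convex rotation-invariant cone of Hessians contains the positive semidefinite matrices and also a matrix of negative trace. Averaging over rotations shows that it contains $-I$, and hence every symmetric matrix.

Every non-degenerate Gaussian density is subharmonic outside an ellipsoid, because
$$\Delta f/f=|\Sigma^{-1}(x-\mu)|^2-\operatorname{tr}\Sigma^{-1}.$$
Finite Gaussian mixtures and spherical Student densities are subharmonic outside a ball. Products of convex tails are subharmonic on an orthant. The assumption does have content: independent Student coordinates violate it near the axes. Any fixed change of variables may be applied to the data first.

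The target is $\theta(Q)=\int h\,dQ$. Here $h\ge0$ is bounded and Borel, vanishes outside $D$, and is not almost everywhere zero. For $P\in\mathcal P$ and $0<\varepsilon<1$, our worst-case problem is
$$
T(P,\varepsilon)=\sup\{\theta(Q):Q\in\mathcal P,\ Q\ge(1-\varepsilon)P\}.\tag{1}
$$
Thus a fraction $\varepsilon$ of the mass may be placed anywhere, provided that the resulting law keeps the required shape.

### 4.2 Optimality Characterization

Let $B_t$ be Brownian motion with generator $\Delta$. Define the *Gittins index* of $h$ and its *critical value* by
$$
G(x)=\sup_\tau\frac{\mathbb E_x\int_0^\tau h(B_t)\,dt}{\mathbb E_x\tau},\qquad \lambda_*=\sup_{z\notin D}G(z),
$$
where $\tau$ ranges over stopping times with $0<\mathbb E_x\tau<\infty$. Then $0<\lambda_*\le\sup h$. For $\lambda\ge\lambda_*$, put
$$
\Omega_\lambda=\{G>\lambda\}\subset D,\qquad
g_\lambda=\begin{cases}\lambda&\text{on }\Omega_\lambda,\\ \min(h,\lambda)&\text{elsewhere.}\end{cases}
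$$

**Theorem 1.** *Let $P\in\mathcal P$.*

1. *For $\lambda>\lambda_*$ we have $\theta(P)\le\int g_\lambda\,dP$. For $0<\varepsilon<1$,*
$$
T(P,\varepsilon)=\inf_{\lambda>\lambda_*}\Big\{(1-\varepsilon)\int g_\lambda\,dP+\varepsilon\lambda\Big\}.\tag{2}
$$
2. *For each $\lambda>\lambda_*$ there is $P_\lambda\in\mathcal C$ with $P_\lambda\ge P$ that equals $P$ outside $\Omega_\lambda$ and has a harmonic density on $\Omega_\lambda$. If $|P_\lambda|>1$, then $P_\lambda/|P_\lambda|$ solves (1) for $\varepsilon=1-1/|P_\lambda|$.*
3. $\sup_{Q\in\mathcal P}\theta(Q)=\lambda_*$.

In one dimension, Part 2 replaces the density by chords, which parallels the piecewise linear worst cases of Lam and Mottet. The supremum in Part 3 may be approached by mass escaping to infinity, as in their heavy-tailed case. For inference, the essential point is that $g_\lambda$ does not depend on $P$.

### 4.3 Main Mathematical Developments

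Consider the optimal stopping problem
$$
u_\lambda(x)=\sup_{\tau:\ \mathbb E_x\tau<\infty}\mathbb E_x\int_0^\tau\big(h(B_t)-\lambda\big)\,dt,
$$
in which $\tau=0$ is allowed. By definition, $\Omega_\lambda=\{u_\lambda>0\}$. The next three lemmas are proved in Appendix A.

**Lemma 1.** *For $\lambda\ge\lambda_*$, the function $u_\lambda$ is $C^1$ and satisfies $\Delta u_\lambda=g_\lambda-h$ in the sense of distributions. There is a constant $C$ such that $u_\lambda\le C\delta^2$ and $|\nabla u_\lambda|\le C\delta$. For $\lambda>\lambda_*$, the exit time $\tau_\lambda$ from $\Omega_\lambda$ attains $u_\lambda$, and*
$$\mathbb E_x\tau_\lambda\le u_{\lambda_*}(x)/(\lambda-\lambda_*).$$

**Lemma 2.** *Let $u\in C^1(D)$ have a bounded distributional Laplacian, with $0\le u\le C\delta^2$ and $|\nabla u|\le C\delta$. Then, for every $Q\in\mathcal C$,*
$$\int_D\Delta u\,dQ=\int_Du\,d\rho_Q\in[0,\infty).$$

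**Lemma 3.** *Let $\nu$ be a $\sigma$-finite measure that is finite on compact subsets of $D$. Let $\tau$ be a stopping time with $\int\mathbb E_x\tau\,\nu(dx)<\infty$. The occupation measure*
$$O(A)=\int\mathbb E_x\int_0^\tau1_A(B_t)\,dt\ \nu(dx)$$
*is finite and absolutely continuous. On $D$ it satisfies $\Delta O=\nu_\tau-\nu$, where $\nu_\tau=\int\mathbb P_x(B_\tau\in\cdot)\,\nu(dx)$. In particular, $O\in\mathcal C$ if $\nu$ is a point mass outside $D$.*

**Proof of Theorem 1.** Let $\lambda>\lambda_*$. Both $g_\lambda$ and $h$ vanish outside $D$, so Lemmas 1 and 2 give
$$
\int g_\lambda\,dQ-\theta(Q)=\int u_\lambda\,d\rho_Q\ge0\qquad(Q\in\mathcal C).\tag{3}
$$
This is the first assertion of Part 1. If $Q$ is feasible for (1), then $Q-(1-\varepsilon)P$ is a positive measure of mass $\varepsilon$. Since $g_\lambda\le\lambda$, (3) gives "$\le$" in (2).

Similarly, (3) gives $\theta(Q)\le\lambda_*$ on $\mathcal P$. By Lemma 3 and the definition of $\lambda_*$, normalized occupation measures started outside $D$ approach this value. This proves Part 3.

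For Part 2, let $O$ be the occupation measure with $\nu=\rho_P|_{\Omega_\lambda}$ and $\tau=\tau_\lambda$. It is finite, because
$$\int\mathbb E_x\tau_\lambda\,\rho_P(dx)\le\frac1{\lambda-\lambda_*}\int u_{\lambda_*}\,d\rho_P<\infty.$$
Put $P_\lambda=P+O$. Lemma 3 shows that $\Delta P_\lambda=\rho_P-\nu+\nu_\tau$ on $D$. This measure is non-negative and vanishes on $\Omega_\lambda$. Also, $O$ is carried by $\Omega_\lambda$. Since $\tau_\lambda$ attains $u_\lambda$, (3) yields
$$
\theta(P_\lambda)-\lambda(|P_\lambda|-1)=\theta(P)+\int u_\lambda\,d\rho_P=\int g_\lambda\,dP.\tag{4}
$$
Dividing by $|P_\lambda|$ shows that $P_\lambda/|P_\lambda|$ attains the upper bound already proved.

It remains to prove "$\ge$" in (2) for every $\varepsilon$. For $m\ge0$, define
$$\Psi(m)=\sup\{\theta(R):R\in\mathcal C,\ R\ge P,\ |R|\le1+m\}.$$
This function is finite, concave and non-decreasing. Unused mass can be placed outside $D$, so $T(P,\varepsilon)=(1-\varepsilon)\Psi(m)$ for $m=\varepsilon/(1-\varepsilon)$. Let $\ell\ge0$ be a supergradient of $\Psi$ at this $m>0$. Then
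$$
\theta(R)-\ell(|R|-1)\le\Psi(m)-\ell m\qquad(R\in\mathcal C,\ R\ge P).\tag{5}
$$

If $\ell<\lambda_*$, some occupation measure $O'$ started outside $D$ has $\int(h-\ell)\,dO'>0$. Taking $R=P+tO'$ with $t\to\infty$ contradicts (5). Hence $\ell\ge\lambda_*$.

For $\lambda>\ell$, take $R=P_\lambda$ in (5) and use (4) to obtain
$$\Psi(m)\ge\int g_\lambda\,dP+\lambda m-(\lambda-\ell)m.$$
Letting $\lambda\downarrow\ell$ and multiplying by $1-\varepsilon$ proves (2). ∎

## 5. Formulation and Procedure with Data

Let $X_1,\dots,X_n$ be independent with unknown law $P\in\mathcal P$, and fix $0<\alpha<1$. A non-negative, possibly randomized statistic $\widetilde U$ is *honest* if
$$\mathbb P_Q\big(\widetilde U\ge\theta(Q)\big)\ge1-\alpha\quad\text{for all }Q\in\mathcal P.$$
Set
$$
L=\log\frac1\alpha,\qquad c=\frac e{e-1},\qquad
T_n(P)=T\Big(P,\frac L{n+L}\Big)=\inf_{\lambda>\lambda_*}\frac{n\int g_\lambda\,dP+\lambda L}{n+L}.
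$$

---

**Algorithm 1: Upper confidence bound for $\theta(P)$**

**Inputs:** the sample, the region $D$, the target $h$ and the level $\alpha$.

1. Compute $\lambda_*$ and $G(X_1),\dots,G(X_n)$.
2. Draw independent uniform variables $V_i$ on $(0,1)$, and set $W_i=\max\{G(X_i),h(X_i)/V_i\}$.
3. Sort these as $W_{(1)}\ge\dots\ge W_{(n)}$, put $W_{(n+1)}=0$, and output
$$U=c\min_{0\le k\le n}\ \max\{W_{(k+1)},\lambda_*\}\,\frac{k+L}{n+L}.$$

---

**Theorem 2.** *For every $d$, $D$, $h$, $n$ and $\alpha$, the following hold.*

1. *$U$ is honest.*
2. *For every $P\in\mathcal P$, we have $\mathbb E_PU\le c\,T_n(P)$ and $\mathbb P_P\big(U>2c\,T_n(P)\big)\le\alpha$.*
3. *For every honest $\widetilde U$, every $P\in\mathcal P$ and $0<s\le1$,*
$$\mathbb P_P\big(\widetilde U<s\,T_n(P)\big)\le\alpha^{1-s}.$$

*Consequently, at every $P\in\mathcal P$,*
$$
\mathbb E_PU\le C(\alpha)\inf_{\widetilde U\text{ honest}}\mathbb E_P\widetilde U,\qquad
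C(\alpha)=\frac{e}{e-1}\Big(1-\frac{1-\alpha}{\log(1/\alpha)}\Big)^{-1}.\tag{6}
$$

We have $C(0.05)<2.32$ and $C(0.01)<2.02$, and $C(\alpha)\to e/(e-1)\approx1.58$ as $\alpha\to0$.

The minimum in Algorithm 1 lets the data choose among the sets $\Omega_\lambda$. Because these sets are nested, a single inequality covers every choice. Its proof is in Appendix B.

**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ be independent and uniform on $(0,1)$, and let $N_t=\#\{i:\xi_i\le t\}$. With probability at least $1-\alpha$,*
$$t\le c\,\frac{N_t+L}{n+L}\quad\text{for all }t\in[0,1].$$

**Proof of Theorem 2.** Let $N(\lambda)=\#\{i:W_i>\lambda\}$. Since $N(\lambda)\le k$ exactly when $W_{(k+1)}\le\lambda$,
$$
U=c\inf_{\lambda>\lambda_*}\lambda\,\frac{N(\lambda)+L}{n+L}.\tag{7}
$$
Put $p(\lambda)=\mathbb P_P(W_1>\lambda)$. Averaging over $V_1$ and using Theorem 1 gives
$$
\lambda\,p(\lambda)=\int g_\lambda\,dP\ge\theta(P)\qquad(\lambda>\lambda_*).\tag{8}
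$$

*Proof of 1.* By the quantile transform, the process $N(\lambda)$ has the same law as $\#\{i:\xi_i<p(\lambda)\}$. The inequality in Lemma 4 also holds for left limits. Hence, with probability at least $1-\alpha$,
$$p(\lambda)\le c\,\frac{N(\lambda)+L}{n+L}\quad\text{for all }\lambda.$$
On this event, (7) and (8) give $\theta(P)\le U$.

*Proof of 2.* Fix $\lambda>\lambda_*$. By (7) and (8),
$$\mathbb E_PU\le c\,\frac{n\int g_\lambda\,dP+\lambda L}{n+L}.$$
Next, $\mathbb E_Pe^{N(\lambda)}\le e^{(e-1)np(\lambda)}$. Markov's inequality therefore gives $N(\lambda)+L\le2(np(\lambda)+L)$ with probability at least $1-\alpha$. Letting $\lambda$ run through a minimizing sequence for $T_n(P)$ proves both claims.

*Proof of 3.* Let $\varepsilon=sL/(n+sL)$. If $Q$ is feasible for (1), then $P^n\le(1+sL/n)^nQ^n\le e^{sL}Q^n$. Honesty at $Q$ gives
$$\mathbb P_P\big(\widetilde U<\theta(Q)\big)\le e^{sL}\alpha=\alpha^{1-s}.$$
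Passing to the supremum, the same bound holds with $T(P,\varepsilon)$ in place of $\theta(Q)$. By (2),
$$T(P,\varepsilon)=\inf_{\lambda>\lambda_*}\frac{n\int g_\lambda\,dP+s\lambda L}{n+sL}\ge s\,T_n(P).$$

Finally, integrating Part 3 yields
$$
\mathbb E_P\widetilde U\ge T_n(P)\int_0^1(1-\alpha^{1-s})\,ds=\Big(1-\frac{1-\alpha}L\Big)T_n(P).\tag{9}
$$
Together with Part 2, this proves (6). ∎

The event used in Part 1 does not involve $D$. The bound therefore holds simultaneously for all tail regions on which our assumptions are true, with no correction for trying several thresholds.

When $h$ is the indicator of a set $S$, randomization is unnecessary. Restrict (7) to $\lambda_*<\lambda<1$ and $\lambda=1$, where $N(\lambda)$ counts the observations in $\Omega_\lambda\cup S$. This can only increase $U$. It leaves the infimum defining $T_n$ unchanged, because $g_\lambda=h$ for $\lambda\ge1$. So Theorem 2 still holds.

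One might suspect that (6) holds for any convex class of distributions. It fails for the *orthounimodal* class of Lam, Liu and Zhang (2021), in which the density on $(0,\infty)^2$ is non-increasing in each coordinate.

**Proposition 1.** *Let $\alpha\le1/2$, and define honesty over the orthounimodal class. For each $n$ there is a set $S\subset(0,\infty)^2$ with the following property. For every honest bound $\widetilde U$ on $P(S)$, there are a law $P$ in the class and an honest bound $U'$ such that*
$$\mathbb E_P\widetilde U\ge\frac{n^{1/4}}{50L}\,\mathbb E_PU'>0.$$

**Proof.** See Appendix B. ∎

## 6. Examples

### 6.1 Elementary Examples

**Balls and intervals.** Let $h$ be the indicator of a ball of radius $r$ about $x_0$, contained in $D$. For $0<\lambda<1$, put $s=r\lambda^{-1/d}$. Let $u$ be the radial function about $x_0$ that vanishes beyond radius $s$ and has radial derivative
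$$u'(t)=\frac{\lambda t^d-\min(t,r)^d}{d\,t^{d-1}}<0\qquad(0<t<s).$$
Then $\Delta u\le\lambda-h$, with equality where $u>0$. Itô's formula gives $u=u_\lambda$. Hence
$$
G(x)=\min\Big\{1,\frac{r^d}{|x-x_0|^d}\Big\},\qquad
T_n(P)=\min_{r\le s\le\delta(x_0)}\Big(\frac rs\Big)^d\,\frac{nP(|X-x_0|<s)+L}{n+L}.\tag{10}
$$
Algorithm 1 becomes a nearest-neighbor rule.

**Targets for which shape does not help.** Suppose $h$ equals its supremum $M$ on a half-space. Stop when the coordinate pointing into that half-space has moved by $-1$ or by $+A$. Its occupation density is triangular, and letting $A\to\infty$ gives $G\equiv M$. Then $g_\lambda=h$ for all $\lambda>\lambda_*=M$, so $U$ is valid with no shape assumption at all. By (6), the shape assumption can save at most the factor $C(\alpha)$.

This applies to the fire insurance example of Lam and Mottet. There the payoff is capped at 150 and is non-zero for seven of 2,156 losses. Algorithm 1 gives
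$$U\le\frac{150\,c\,(7+L)}{2156+L}<1.10$$
at the 95% level, compared with their bound of 1.99.

### 6.2 Univariate Data: Example 1 Revisited

Take the lognormal law with parameters $(0,0.5)$, with $n=200$, $\alpha=0.05$ and $D=(3.1,\infty)$. Evaluating (10) gives the following rounded values. The last column is the simulation mean reported by Lam and Mottet for the same threshold.

| Interval | Truth | Lower limit (9) for any honest mean | Upper limit $cT_n$ for $\mathbb EU$ | Lam–Mottet |
|---|---|---|---|---|
| $(4,5)$ | $2.1\times10^{-3}$ | $6.4\times10^{-3}$ | $1.5\times10^{-2}$ | $1.0\times10^{-2}$ |
| $(9,10)$ | $3.5\times10^{-6}$ | $1.1\times10^{-3}$ | $2.5\times10^{-3}$ | $2.3\times10^{-3}$ |

On $(9,10)$, every honest method must average at least 300 times the truth. The gap in Example 1 is thus almost entirely a property of the convexity assumption.

### 6.3 Joint Exceedances: Example 2 Revisited

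Let $\kappa_d$ be the Gittins index of the indicator of $(0,\infty)^d$, evaluated at the origin.

**Proposition 2.** *Let $h$ be the indicator of $S=(t,\infty)^d$, and suppose $D^c\subset(-\infty,t]^d$. Then $G=\kappa_d$ on $(-\infty,t]^d$, so $\lambda_*=\kappa_d$. For $d\ge2$,*
$$
\frac2\pi K_d\,2^{-d}\le\kappa_d\le K_d\,2^{-d},\qquad
K_d=\frac{(d-1)\sqrt{\pi d}\ \Gamma(\frac{d-1}2)}{\Gamma(\frac d2)\,(1-1/d)^{(d-1)/2}}\sim\sqrt{2\pi e}\,d.
$$

**Proof.** See Appendix C. ∎

In Example 2, Algorithm 1 therefore returns $c\,\kappa_dL/(n+L)$. Since $T_n(P)\ge\kappa_dL/(n+L)$ for all $P$, no honest bound has smaller order. There is no gain in the plane, where $\kappa_2=1$. In higher dimensions the gain is large: $\kappa_{10}<0.04$ and $\kappa_{20}<8\times10^{-5}$.

Orthounimodality gives no such gain. It allows uniform laws on huge cubes, which put nearly all their mass in $S$. Mixing these into $P$, as in the proof of Theorem 2(3), forces every honest bound to have mean of order at least $1/n$.

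## 7. Conclusion

For convex and subharmonic tails, the smallest valid bound at each distribution is determined, up to an absolute constant, by the worst-case value (2). A ranking of the data by one Gittins index attains it, in finite samples and in every dimension. Substantially tighter bounds require stronger assumptions.

We have not determined the best constant in (6). We have also not studied the cost of computing $G$ for general targets in high dimension. It would be interesting to identify all shape constraints for which (6) can hold; Proposition 1 shows that some natural ones are excluded.

## References

Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Bai Y, Lam H, Zhang X (2023) A distributionally robust optimization framework for extreme event estimation. arXiv:2301.01360.

Blanchet J, He F, Murthy K (2020) On distributionally robust extreme value analysis. *Extremes* 23.

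Cai TT, Low MG, Xia Y (2013) Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41.

Donoho DL (1988) One-sided inference about functionals of a density. *Ann. Statist.* 16.

Dümbgen L (2003) Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Engelke S, Ivanovs J (2017) Robust bounds in multivariate extremes. *Ann. Appl. Probab.* 27.

Gittins JC (1979) Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B* 41.

Gustafsson B, Sakai M (1994) Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. *Nonlinear Anal.* 22.

Hengartner NW, Stark PB (1995) Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.* 23.

Karatzas I (1984) Gittins indices in the dynamic allocation problem for diffusion processes. *Ann. Probab.* 12.

Kinderlehrer D, Stampacchia G (1980) *An Introduction to Variational Inequalities and Their Applications*. Academic Press.

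King JR, Lacey AA, Vázquez JL (1995) Persistence of corners in free boundaries in Hele-Shaw flow. *European J. Appl. Math.* 6.

Krylov NV (1980) *Controlled Diffusion Processes*. Springer.

Lam H, Liu Z, Zhang X (2021) Orthounimodal distributionally robust optimization: Representation, computation and multivariate extreme event applications. arXiv:2111.07894.

Lam H, Mottet C (2017) Tail analysis without parametric models: A worst-case perspective. *Oper. Res.* 65. arXiv:1507.03293.

Levine L, Peres Y (2010) Scaling limits for internal aggregation models with multiple sources. *J. Anal. Math.* 111.

Mottet C, Lam H (2017) On optimization over tail distributions. arXiv:1711.00573.

Rost H (1971) The stopping distributions of a Markov process. *Invent. Math.* 14.

Sakai M (1982) *Quadrature Domains*. Lecture Notes in Math. 934, Springer.

Shorack GR, Wellner JA (1986) *Empirical Processes with Applications to Statistics*. Wiley.

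# Appendix

## A. Proofs for Section 4

We use three standard facts.

**(F1)** For bounded measurable $F$ on a ball, the obstacle problem $\min\{F-\Delta v,\,v\}=0$ with zero boundary values has a solution in $W^{2,p}$ for all $p<\infty$ (Kinderlehrer and Stampacchia 1980, Chapter IV). Its second derivatives vanish almost everywhere on $\{v=0\}$.

**(F2)** Itô's formula holds in expectation for such functions, at stopping times up to the exit from the ball (Krylov 1980, Section 2.10).

**(F3)** Suppose $v\ge0$ and $|\Delta v|\le M$ on $\{|x-z|<4r\}$, and $v(z)=0$. Then $v\le C_dMr^2$ and $|\nabla v|\le C_dMr$ on $\{|x-z|\le r\}$, and $\nabla v$ obeys a uniform Hölder bound there. To see this, subtract the solution of Poisson's equation with zero boundary values, which is $O(Mr^2)$. Then apply Harnack's inequality and interior estimates.

**Proof of Lemma 1.** Let $v_R$ solve (F1) on $\{|x|<R\}$ with $F=\lambda-h$. By (F2), $v_R$ is the value of the stopping problem restricted to times no later than the exit from that ball. The exit time $\tau^R$ from $\{v_R>0\}$ attains this value. Truncating any stopping time of finite mean shows that $v_R\uparrow u_\lambda$. Hence $\{v_R>0\}\uparrow\Omega_\lambda$.

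By (F1), almost everywhere in the ball,
$$\Delta v_R=(\lambda-h)1_{\{v_R>0\}},\qquad h\le\lambda\ \text{ on }\{v_R=0\}.$$
In particular, $|\Delta v_R|$ is bounded uniformly in $R$.

Since $\lambda\ge\lambda_*$, we have $v_R\le u_\lambda=0$ on $D^c$. Fact (F3), applied at points of $D^c$, gives convergence in $C^1_{\rm loc}$. Applied at a point of $D^c$ nearest to $x$, it gives the stated growth bounds. In the limit, $\Delta u_\lambda=(\lambda-h)1_{\Omega_\lambda}$, and $h\le\lambda$ almost everywhere outside $\Omega_\lambda$. Thus $\Delta u_\lambda=g_\lambda-h$.

Now let $\lambda>\lambda_*$. Continuity of paths gives $\tau^R\uparrow\tau_\lambda$. Moreover,
$$u_{\lambda_*}(x)\ge\mathbb E_x\int_0^{\tau^R}\big(h(B_t)-\lambda_*\big)\,dt=v_R(x)+(\lambda-\lambda_*)\,\mathbb E_x\tau^R.$$
This proves the bound on $\mathbb E_x\tau_\lambda$. Dominated convergence then shows that $\tau_\lambda$ attains $u_\lambda$. ∎

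**Proof of Lemma 2.** Let $\chi_j$ be the product of two functions. The first is the indicator of $\{\delta>2/j\}$, mollified at radius $1/j$. The second is $\zeta(x/j)$, where $0\le\zeta\le1$ is smooth, equals 1 on the unit ball and vanishes for $|x|\ge2$.

Then $\chi_j\in C_c^\infty(D)$, and $\chi_j$ eventually equals 1 on each compact subset of $D$. Derivatives of the first factor are supported where $\delta\le3/j$. Those of the second are supported where $\delta\le\delta(0)+2j$. Hence, uniformly in $j$,
$$|\nabla\chi_j|\le C'/\delta,\qquad|\Delta\chi_j|\le C'/\delta^2.$$
It follows that $\Delta(\chi_ju)$ is uniformly bounded and converges to $\Delta u$ almost everywhere on $D$.

Mollifying $\chi_ju$ in the definition of $\rho_Q$ gives
$$\int\Delta(\chi_ju)\,dQ=\int\chi_ju\,d\rho_Q.$$
The left side converges to $\int_D\Delta u\,dQ$ by dominated convergence. Fatou's lemma then shows that $u$ is $\rho_Q$-integrable, so the right side converges to $\int u\,d\rho_Q$. ∎

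**Proof of Lemma 3.** The mass of $O$ is $\int\mathbb E_x\tau\,\nu(dx)$. It is absolutely continuous because $B_t$ has a density for $t>0$. For $\varphi\in C_c^\infty(D)$, Dynkin's formula reads
$$\mathbb E_x\int_0^\tau\Delta\varphi(B_t)\,dt=\mathbb E_x\varphi(B_\tau)-\varphi(x).$$
The left side and $\varphi$ are both $\nu$-integrable. Integrating against $\nu$ proves the claim. ∎

## B. Proofs for Section 5

**Proof of Lemma 4.** For $0\le t<1$, define
$$M_t=e^{-N_t}\Big(\frac{1-t/e}{1-t}\Big)^{n-N_t}.$$
This is a product of $n$ independent processes, one for each $\xi_i$. Each is a martingale, because for $s<t$,
$$\frac{t-s}{1-s}\cdot\frac1e+\frac{1-t}{1-s}\cdot\frac{1-t/e}{1-t}=\frac{1-s/e}{1-s}.$$
So $M$ is a non-negative right-continuous martingale with $M_0=1$.

Suppose $t>cy$, where $y=(N_t+L)/(n+L)$. Then $t<1$ and $y<1/c$. The ratio $(1-t/e)/(1-t)$ increases in $t$, and $c/e=c-1$. Therefore
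$$
\log\frac{1-t/e}{1-t}\ge\log\frac{1-(c-1)y}{1-cy}=\sum_{k\ge1}\frac{c^k-(c-1)^k}{k}\,y^k\ge\frac y{1-y}.
$$
The last step uses Jensen's inequality and $c\ge3/2$:
$$\frac{c^k-(c-1)^k}k=\int_{c-1}^cs^{k-1}\,ds\ge(c-\tfrac12)^{k-1}\ge1.$$
Since $y/(1-y)=(N_t+L)/(n-N_t)$, we obtain $\log M_t\ge L$. By the maximal inequality for non-negative martingales, this happens for some $t$ with probability at most $e^{-L}=\alpha$. ∎

**Proof of Proposition 1.** Put $k=\lceil\sqrt n\rceil$, $w=1/k$ and $\eta=\sqrt{k/(2n)}$. Then $\eta<1$ and $\eta\le n^{-1/4}$.

Divide the unit square into squares of side $w$, and call the $k$ squares on the anti-diagonal *blocks*. Split each block into four parts:

- an upper-right corner square of side $\eta w$;
- a strip to the left of that corner;
- a strip below that corner;
- a lower-left core of side $(1-\eta)w$.

Let $S$ be the union of the corners. Its area is $\eta^2w=1/(2n)$.

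For $b\in\{1,2\}^k$, let $P_b$ have density 1 on the squares below the blocks, on the cores, and on the strip selected by $b_j$ in block $j$. Put its remaining mass at the origin. Each $P_b$ is orthounimodal.

Let $A_b$ be the union of $S$ and the unselected strips, so that $P_b(A_b)=0$. Monotonicity along these strips gives $Q(S)\le\eta\,Q(A_b)$ for every orthounimodal $Q$. Define $U'=\eta L/n$ if no observation lies in $A_b$, and $U'=1$ otherwise. This bound is honest: if $Q(S)>\eta L/n$, then $Q(A_b)>L/n$, and the sample misses $A_b$ with probability at most $\alpha$. Under $P_b$, it equals $\eta L/n\le Ln^{-5/4}$.

Let $\bar P$ be the average of the $P_b$. It has density $1/2$ on all strips. With $m=1/(4n)$, the law
$$Q=\frac{\bar P+\tfrac12\,\mathrm{Leb}|_S}{1+m}$$
is orthounimodal, and $Q(S)=1/(4n+1)$. Honesty of $\widetilde U$ gives
$$\mathbb P_{\bar P}\Big(\widetilde U<\frac1{4n+1}\Big)\le\alpha(1+m)^n\le\tfrac12e^{1/4}<0.65.$$

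The average of the measures $P_b^n$ coincides with $\bar P^n$ on samples that have at most one point in the strips of each block. The remaining samples have $\bar P^n$-probability at most
$$\tfrac12n^2k(\eta w^2)^2=\tfrac14nw^2\le\tfrac14.$$
Hence, for some $b$, we have $\widetilde U\ge1/(5n)$ with probability at least $1/10$ under $P_b$. For this $b$, $\mathbb E_{P_b}\widetilde U\ge1/(50n)$, which proves the claim. ∎

## C. Proofs for Section 6

**Proof of Proposition 2.** For $x\in(-\infty,t]^d$, the set $S-x$ lies in $(0,\infty)^d$. Moreover, $(S-x)/r$ increases to $(0,\infty)^d$ as $r\to\infty$. By Brownian scaling, $G(x)$ is the index of $(S-x)/r$ at the origin for every $r>0$. Monotone convergence gives $G(x)=\kappa_d$. By Theorem 1(3), $\kappa_d=\sup_{Q\in\mathcal P}Q(S)$ for any admissible choice of $t$ and $D$.

Let $\sigma$ be the uniform probability on the unit sphere and $\Delta_{\mathbb S}$ the spherical Laplacian. Fix a pole $v$, and write $s=\omega\cdot v$ for $\omega$ on the sphere. The function $Y=ds^2-1$ satisfies $(\Delta_{\mathbb S}+2d)Y=0$. Let $Y^+$ equal $Y$ on the cap $\{s>d^{-1/2}\}$ and zero elsewhere.

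Under $\sigma$, the variable $s$ has density
$$\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\,(1-s^2)^{(d-3)/2}.$$
The function $(1-s^2)^{(d-3)/2}Y$ has antiderivative $-s(1-s^2)^{(d-1)/2}$. Hence
$$\int Y^+\,d\sigma=\frac{d-1}{K_d}.\tag{11}$$

*Upper bound.* Take $t=0$ and $D=\mathbb R^d\setminus\{0\}$. For $Q\in\mathcal P$, let $\psi$ be the image of $Q|_D$ under $x\mapsto x/|x|$. Apply Lemma 2 to $|x|^2\chi(x/|x|)$ for smooth $\chi\ge0$. This gives $(\Delta_{\mathbb S}+2d)\psi\ge0$ in the sense of distributions.

We claim that $\psi\le K_d\,\sigma$. After smoothing by small random rotations, we may assume that $\psi$ has a smooth density. Let $p(s)$ be the average of this density over $\{\omega\cdot v=s\}$. On the cap,
$$
\Big((1-s^2)^{\frac{d-1}2}(p'Y-pY')\Big)'=(1-s^2)^{\frac{d-3}2}\,Y\,(\Delta_{\mathbb S}+2d)p\ge0.
$$
The differentiated expression tends to zero as $s\to1$, so it is non-positive on the cap. Thus $p/Y$ is non-increasing in $s$ there, and $p\ge p(1)Y^+/(d-1)$.

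Integrating and using (11) gives $1\ge p(1)/K_d$. Since $p(1)$ is the density at the arbitrary pole $v$, the claim follows. Therefore $Q(S)\le K_d2^{-d}$.

*Lower bound.* Take $t=1$, $D=\{|x|>1\}$ and $v=d^{-1/2}(1,\dots,1)$. For $\eta>0$, let $Q_\eta$ have density proportional to $|x|^{-d-\eta}Y^+(x/|x|)$ on $D$, and no mass elsewhere.

On the cone over the cap, the Laplacian of this function is
$$\eta(d+2+\eta)\,|x|^{-d-\eta-2}\,Y\ge0.$$
The function is non-negative and vanishes on the lateral boundary of the cone. It is therefore subharmonic on $D$, and $Q_\eta\in\mathcal P$.

As $\eta\downarrow0$, the radius under $Q_\eta$ tends to infinity in probability, independently of the direction. On the positive orthant, $Y^+=\sum_{i\ne j}\omega_i\omega_j$. Also, $\int|\omega_1\omega_2|\,d\sigma=2/(\pi d)$. By (11),
$$
Q_\eta(S)\longrightarrow\frac{K_d}{d-1}\cdot2^{-d}\cdot d(d-1)\cdot\frac2{\pi d}=\frac2\pi K_d\,2^{-d}.
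$$
The asymptotic form of $K_d$ follows from Stirling's formula. ∎
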